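# Recovering Shear to All Orders from a Finite Catalog of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A shear catalog keeps a few numbers per galaxy. In the Fourier_Quad method these are five moments of the power spectrum. The standard ways of using them, averaging and symmetrizing a probability distribution function (PDF), are accurate to second order in shear. We ask how many moments, with weights fixed in advance, are needed for accuracy to all orders. We assume an isotropic, parity-symmetric population, a known point spread function, and a lens mapping that is linear across each source.

The averages of the five existing moments obey an exact linear relation, which gives the shear in closed form whenever a 2×2 determinant is nonzero. No function of three averaged moments is exact. For PDF symmetrization we construct an exact method with four numbers. Quadrupoles measured in two differently sheared frames each determine a line in the plane of distortions, and the lines cross at the true value, provided they are distinct and the mean quadrupoles are nonzero. For stationary Gaussian noise of known spectrum, one addition of noise per frame keeps the symmetry exact at any signal-to-noise ratio.

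Conversely, among symmetrization methods that combine finitely many fixed moments linearly and are exact for every population, such triangulation is the only one, outside finitely many lines and points. Four moments are necessary, and no rotation-invariant catalog suffices. With $n$ moments, a Cartesian component of the distortion can be tested exactly at no more than $n(n+1)/2$ values, and this bound is attained.

## 1. Introduction

Weak lensing is measured from the coherent distortion of background galaxies. In practice each image is reduced once to a few numbers, and all later statistics are computed from this catalog. The reduction is usually justified by an expansion in the shear, which loses accuracy near massive clusters. For example, Zhou et al. (2026) detect a third-order bias in cluster simulations of the AnaCal estimator.

The Fourier_Quad method uses three moments $G_1,G_2,N$ of the galaxy power spectrum. Ratios of their averages give the reduced shear to second order for any morphology (Zhang 2011; Zhang, Luo & Foucaud 2015, ZLF15 hereafter). Zhang, Zhang & Luo (2017, ZZL17 hereafter) add two moments $U,V$ and recover the shear by symmetrizing the PDFs of $G_1-g_1(N+U)$ and $G_2-g_2(N-U)$. This method, PDF-SYM, can greatly reduce the statistical error. The symmetry again holds to second order, and it is slightly broken by noise (Li & Zhang 2021).

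Accuracy at large shear has so far been sought by nulling, in which the moments are measured again with a sheared weight for each trial value (Bernstein & Jarvis 2002; Herbonnet et al. 2017). Sun et al. (2025) report great difficulty in extending the Fourier_Quad formulae beyond second order, and adopt nulling for this reason. They note that it is costly for faint sources, because each new statistic requires a return to the images.

This raises a question about the moments of ZZL17: can any finite set of fixed moments be exact to all orders, and if so, how many are needed? One might expect infinitely many, since each order of the expansion brings in higher moments. Under the assumptions of §2.1, the minimum turns out to be four, both for averaging and for symmetrizing linear combinations.

In §2 we find an exact relation among the five existing averages, and show that three averages never suffice. In §3 we construct an exact form of PDF-SYM by triangulation, and show that finite catalogs allow essentially no other. §4 gives examples in closed form, and §5 discusses the results and their limits. The longer proofs are in the appendices.

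## 2. Direct Averaging

### 2.1. Moments and Catalogs

The lensed and intrinsic images are related by $f_L(x)=f_I(\mathbf Mx)$, where

$$\mathbf M=(1-\kappa)\begin{pmatrix}1-g_1&-g_2\\-g_2&1+g_1\end{pmatrix}$$

is constant across the source, $\kappa\ne1$, and $g=g_1+ig_2$ has $|g|<1$. We work with the distortion (Schneider & Seitz 1995),

$$\delta=\frac{2g}{1+|g|^2},\qquad g=\frac{\delta}{1+\sqrt{1-|\delta|^2}},\tag{1}$$

which ranges over the open unit disk $D$. Define

$$q_\delta(k)=k^T\mathbf Q_\delta k,\qquad \mathbf Q_\delta=\begin{pmatrix}1+\delta_1&\delta_2\\ \delta_2&1-\delta_1\end{pmatrix}\propto\mathbf M^{-1}\mathbf M^{-T}.\tag{2}$$

The points of $D$ label positive definite forms up to scale, and its boundary points label the degenerate ones. This is the Klein model of the hyperbolic geometry of shapes discussed by Bernstein & Jarvis (2002).

A *galaxy* is any nonnegative light distribution of finite flux, possibly made of point sources. A *population* is a probability distribution of galaxies that is invariant under rotations and reflections and has finite mean squared flux. The lensed power spectrum is

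$$F(k)=|\det\mathbf M|^{-2}\,|\tilde f_I(\mathbf M^{-T}k)|^2,$$

so $\langle F\rangle$ is a bounded function of $q_\delta(k)$ alone.

A *weight* is a real even function $w(k)$ with $\int|k|^{2j}w^2\,d^2k<\infty$ for all $j\ge0$. Its *moment* is

$$m_w=\int w(k)F(k)\,d^2k.\tag{3}$$

The point spread function (PSF) is assumed known and has been divided out. A *catalog of $n$ moments* is an $n$-dimensional space $\mathcal V$ of weights, the same for all galaxies.

This definition includes polynomials times Gaussians and all bounded band-limited weights. It excludes weights adapted to each galaxy. It also excludes unweighted quadrupoles, whose averages give the exact shear (e.g., Lombardi & Bertin 1998) but whose noise diverges.

With $z=k_x+ik_y$, the moments of ZZL17 are

$$\begin{aligned}
G=G_1+iG_2&=-\tfrac12\int z^2\,e^{-\beta^2|z|^2}F\,d^2k,\\
N&=\int\left(|z|^2-\tfrac12\beta^2|z|^4\right)e^{-\beta^2|z|^2}F\,d^2k,\\
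H=U+iV&=-\tfrac12\beta^2\int z^4\,e^{-\beta^2|z|^2}F\,d^2k.
\end{aligned}\tag{4}$$

Throughout, "exact" refers to ensemble averages and PDFs. We do not claim that a nonlinear function of a finite sample is unbiased.

### 2.2. An Exact Relation among the Five Moments

**Theorem 1.** *For every population, shear and convergence,*

$$2\langle G\rangle=\delta\,\langle N\rangle-\delta^*\langle H\rangle.\tag{5}$$

*Consequently, whenever the denominator is nonzero,*

$$\delta=2\,\frac{\langle N\rangle\langle G\rangle+\langle H\rangle\langle G\rangle^*}{\langle N\rangle^2-|\langle H\rangle|^2}.\tag{6}$$

*Proof.* We have $q_\delta=z\bar z+(\delta^*z^2+\delta\bar z^2)/2$. The real vector field

$$\mathcal D=i\left[(z+\delta\bar z)\,\partial_z-(\bar z+\delta^*z)\,\partial_{\bar z}\right]$$

has zero divergence and annihilates $q_\delta$. Its flow therefore preserves both area and $\langle F\rangle$. Hence $\int\langle F\rangle\,\mathcal Dw\,d^2k=0$ when $w$ is a polynomial times a Gaussian. For $w=z^2e^{-\beta^2z\bar z}$,

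$$-i\,\mathcal Dw=\left[2z^2+\delta\left(2|z|^2-\beta^2|z|^4\right)+\delta^*\beta^2z^4\right]e^{-\beta^2|z|^2}.$$

Integration gives $-4\langle G\rangle+2\delta\langle N\rangle-2\delta^*\langle H\rangle=0$, which is eq. (5). Eliminating $\delta^*$ with the conjugate equation gives eq. (6). ∎

The proof differentiates along the motion that leaves the *lensed* population unchanged, so there is no series to truncate. In a frame where $g_2=0$, such as the tangential frame of a circular lens, the result reads

$$\frac{\langle G_1\rangle}{\langle N-U\rangle}=\frac{g_1}{1+g_1^2}.\tag{7}$$

Note that $U$ enters with the sign opposite to that in the linear response $N+U$.

Eq. (5) is linear in the moments. It therefore survives any unbiased noise subtraction, such as that of ZLF15, as long as the selection preserves isotropy. Misidentified stars contribute zero to both sides. If the shear varies between galaxies, each $2G-\delta N+\delta^*H$ has zero mean at its own $\delta$, so a lens model can be fitted directly to an existing catalog.

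### 2.3. Three Averages Are Not Enough

One may hope that better weights would make the three-moment form exact. The following result, proved in Appendix A, rules this out.

**Theorem 2.** *Let $w_1,w_2,w_3$ be any weights and $\Omega\subset D$ any nonempty open set. No function of $\langle m_{w_1}\rangle,\langle m_{w_2}\rangle,\langle m_{w_3}\rangle$ equals $\delta$ for all $\delta\in\Omega$ and all populations. This holds even for populations of identical round Gaussian galaxies, of arbitrary flux, with sizes in a given open interval.*

Zhang & Komatsu (2011) argued against estimators with a single number per shear component, and proposed ratios of averages instead. Theorem 2 shows that, to all orders, a common denominator for the two components is impossible too. Four averages do suffice, as we show next.

## 3. PDF-SYM by Triangulation

### 3.1. Measuring Directions

The position angles of lensed galaxies are distributed symmetrically about the direction of the shear, however large it is. Earlier methods based on angles need the intrinsic ellipticity distribution to obtain the amplitude (Kochanek 1990; Schneider & Seitz 1995; Whittaker et al. 2014). We instead measure a second direction, from another point of $D$.

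Fix a *base point* $p\in D$, and let $\mathbf L_p=\mathbf Q_p^{1/2}/(1-|p|^2)^{1/4}$, which has unit determinant. The *frame of $p$* has coordinates $x'=\mathbf L_p^{-1}x$ and $k'=\mathbf L_pk$. In this frame $q_\delta$ has the matrix $\mathbf Q'=\mathbf L_p^{-1}\mathbf Q_\delta\mathbf L_p^{-1}$, with traceless part

$$d_p(\delta)\equiv\tfrac12(Q'_{11}-Q'_{22})+iQ'_{12}=\frac{(\delta-p)_\parallel}{\sqrt{1-|p|^2}}+(\delta-p)_\perp .\tag{8}$$

The two terms are the parts of the complex number $\delta-p$ parallel and perpendicular to $p$. For real $p$ the matrix $\mathbf L_p$ is diagonal and eq. (8) follows by multiplication. The general case follows by rotation.

Let $G^p$ be the quadrupole $G$ of eq. (4), with $z$ replaced by $k'_x+ik'_y$. This amounts to using an elliptical target PSF. We will see that $\mathrm{Im}[d_p(\delta)^*G^p]$ has an exactly symmetric PDF. We prove this in a form that includes noise and selection.

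### 3.2. The Estimator in the Presence of Noise

We make two assumptions about the data.

1. The unlensed scene, which may contain neighbors and blends, has a distribution invariant under rotations and reflections about the origin, and $\mathbf M$ is constant over it. Uniformly scattered stars can be counted as point-like galaxies.
2. The image is $W_{PSF}*f_L$ plus independent stationary Gaussian noise of spectrum $P_n$. Both $W_{PSF}$ and $P_n$ are known, and neither needs to be isotropic. The sampling is fine enough to treat the image as continuous.

Choose a round target PSF $W_0$, and filter the image by $\tilde W_0(\mathbf L_pk)/\tilde W_{PSF}(k)$. Define the resulting noise spectrum and its envelope:

$$\Pi(k)=P_n(k)\frac{|\tilde W_0(\mathbf L_pk)|^2}{|\tilde W_{PSF}(k)|^2},\qquad \Pi_p(k)=\sup_{|\mathbf L_pl|=|\mathbf L_pk|}\Pi(l).\tag{9}$$

We take $W_0$ broad and smooth enough for $\Pi_p$ to be integrable. Add independent Gaussian noise of spectrum $\Pi_p-\Pi$, and pass to the frame of $p$. The result is

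$$J=W_0*(f_L\circ\mathbf L_p)+n',\tag{10}$$

where $n'$ is isotropic. Artificial shears and noise added to restore a symmetry are established tools (Rowe et al. 2015; Huff & Mandelbaum 2017; Sheldon & Huff 2017; Li 2026). What matters here is that neither depends on the trial shear.

Finally, store one complex number $\Gamma_p=\Gamma(J)$. We require only that it transform as a quadrupole:

$$\Gamma(J\circ R_\alpha)=e^{4i\alpha}\,\Gamma(J)^*,\tag{11}$$

where $R_\alpha$ is the reflection in the axis at any angle $\alpha$. The measurement may include detection, centering, deblending and cuts, with $\Gamma=0$ for a rejected source, provided these respect rotations and reflections of $J$. For an isolated noiseless galaxy, $G^p$ is an example.

For a trial distortion $\hat\delta$, define

$$X_p(\hat\delta)=\mathrm{Im}\left[d_p(\hat\delta)^*\,\Gamma_p\right].\tag{12}$$

**Theorem 3.** *Under assumptions 1 and 2 and eq. (11), the PDF of $X_p(\delta)$ is symmetric about zero, for every shear, convergence and noise level. If $\langle\Gamma_p\rangle$ exists and is nonzero, then $\delta\neq p$, and the PDF of $X_p(\hat\delta)$ is symmetric if and only if $\hat\delta$ lies on the straight line through $p$ and $\delta$.*

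*Proof.* Write $d_p(\delta)=|d_p|e^{2i\alpha}$ and $\mathbf M'=\mathbf M\mathbf L_p$. The reflection $R_\alpha$ commutes with $\mathbf Q'$, and hence with $\mathbf M'^T\mathbf M'\propto\mathbf Q'^{-1}$. Therefore $O=\mathbf M'R_\alpha\mathbf M'^{-1}$ is orthogonal, and

$$f_L(\mathbf L_pR_\alpha x')=f_I(O\mathbf M'x')$$

has the same distribution as $f_L(\mathbf L_px')$. Since $W_0$ is round and $n'$ is independent and isotropic, $J\circ R_\alpha$ has the same distribution as $J$. By eq. (11), this reflection changes the sign of $X_p(\delta)$, which proves the symmetry.

If $\delta=p$, the argument applies to every $\alpha$, and $\langle\Gamma_p\rangle=0$. Otherwise it gives $\langle\Gamma_p\rangle=c\,d_p(\delta)$ with $c$ real, so that

$$\langle X_p(\hat\delta)\rangle=c\,\mathrm{Im}\left[d_p(\hat\delta)^*d_p(\delta)\right].$$

By eq. (8), when $c\ne0$ this vanishes only if $\hat\delta-p$ is a real multiple of $\delta-p$. In that case $X_p(\hat\delta)$ is a multiple of $X_p(\delta)$. ∎

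Two base points with nonzero mean quadrupoles thus determine $\delta$ from four real numbers per galaxy, unless $\delta$ lies on the line joining them. A third base point off that line removes the exception. For example, take $p=-ib$ and $p'=-b$, and write $\Gamma_p=\Gamma_1+i\Gamma_2$, $\Gamma_{p'}=\Gamma_1'+i\Gamma_2'$. For $|\delta|<b/\sqrt2$, one symmetrizes the PDFs of

$$Y=\Gamma_1-\hat\delta_1\frac{\sqrt{1-b^2}}{b+\hat\delta_2}\,\Gamma_2,\qquad Y'=\Gamma_2'-\hat\delta_2\frac{\sqrt{1-b^2}}{b+\hat\delta_1}\,\Gamma_1'.\tag{13}$$

These have the same form as the estimators of ZZL17, with the other quadrupole component in place of $N\pm U$. No shear response has to be computed. Alternatively, $\langle X_p\rangle=\langle X_{p'}\rangle=0$ is a linear system for $\hat\delta$, which gives an exact estimator from four averages.

### 3.3. Statistical Error

Suppose the scenes are independent, and let $n_{\pm j}$ be the counts of $X_p(\delta)$ in fixed bins placed symmetrically about zero. Given the totals $n_j+n_{-j}$, the $n_j$ are independent binomial variables with probability $1/2$. The $\chi^2$ of ZZL17 then has a known distribution at any sample size. Testing each frame at half the desired error rate gives a confidence region with guaranteed coverage.

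To find the large-sample error at $\delta=0$, let $\psi$ be an odd function, and estimate $\delta_1$ from $\sum\psi(Y)=0$ over $N_T$ galaxies. In this paragraph we assume the usual regularity conditions for estimating equations. By Theorem 3, $\langle\psi(Y)\rangle=0$ whenever $\hat\delta=\delta$. Differentiating this identity at zero gives

$$\frac{\partial\langle\psi(Y)\rangle}{\partial\hat\delta_1}=-\langle\psi(\Gamma_1)S(\Gamma_1)\rangle,$$

where $S=\partial\ln P(\Gamma_1)/\partial\delta_1$ is odd by parity. The derivative with respect to $\hat\delta_2$ vanishes. The variance is therefore $\langle\psi^2\rangle/(N_T\langle\psi S\rangle^2)$, with minimum $1/(N_T\langle S^2\rangle)$ at $\psi=S$. This is the Cramér–Rao bound considered by ZZL17, with $\Gamma_1$ in place of $G_1$. We make no claim about the bound for the full image.

The added noise has a simple cost for white noise and a round Gaussian PSF. The largest $|k|^2$ on an ellipse $q_p=\text{const}$ is $q_p/(1-|p|)$. Eq. (9) is then equivalent to broadening the seeing along one axis by $\sqrt{(1+|p|)/(1-|p|)}$, which is 22% for $|p|=0.2$.

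### 3.4. Triangulation Is the Only Way

We now ask which other catalogs allow exact symmetrization. It is enough to consider noiseless images. As in ZZL17, a trial value is tested with linear combinations of the stored moments, but we let the coefficients depend on the trial value in any way.

Call a weight $w$ *symmetric at $\delta$* if $m_w$ has a symmetric PDF for every population lensed with distortion $\delta$. An exact method must test $\hat\delta$ with weights that are symmetric at $\hat\delta$. A *chord* is the intersection of $D$ with a straight line.

**Theorem 4.** *For every catalog $\mathcal V$ of $n$ moments there are points $p_1,\dots,p_s\in D$, with $s\le n/2$, and a finite union $E$ of chords and points, with the following property. If $\delta\notin E$ and a nonzero $w\in\mathcal V$ is symmetric at $\delta$, then $w$ is symmetric along the whole chord through $\delta$ and one of the $p_i$. If $\mathcal V$ is invariant under rotations, the only possible $p_i$ is the origin.*

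The proof is in Appendix D. Outside $E$, every exact test therefore measures a direction from one of finitely many base points.

For $n\le3$ there is at most one base point. A trial value outside $E$ then passes all of its tests for a whole chord of true distortions, so four moments are necessary. The same failure occurs for every rotation-invariant catalog, however large. In particular, the five moments of eq. (4) give the exact shear by averaging, but only its direction by symmetrization.

PDF-SYM as usually practiced tests one Cartesian component without knowing the other. For this problem there is a sharp count, proved in Appendix C.

**Theorem 5.** *No nonzero weight is symmetric along a segment of a curve $g_1=c\ne0$. A catalog of $n$ moments contains a nonzero weight symmetric along a segment of $\delta_1=c$ for at most $n(n+1)/2$ values of $c$. For every $n$, some catalog attains this bound.*

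## 4. Analytic Examples

Let $\langle F\rangle=\exp(-\tau\beta^2q_\delta)$, where $\tau>0$ measures the galaxy area relative to that of the target PSF. Choose axes with $\delta$ real. Gaussian integration gives $\langle G_2\rangle=\langle V\rangle=0$ and

$$\langle N-U\rangle=C,\qquad 2\langle G_1\rangle=C\delta,\qquad \langle N+U\rangle=C\left(1-\frac{3\tau\delta^2}{\Theta}\right),\tag{14}$$

where $\Theta=(1+\tau)^2-\tau^2\delta^2$ and $C=\pi\tau\beta^{-4}\Theta^{-3/2}$. This confirms eq. (7) independently.

Table 1 lists the results for identical round Gaussian galaxies, for which the original PDF-SYM returns $G_1/(N+U)$. The error of the second-order estimators changes sign with galaxy size, as one would expect from Theorem 2.

**Table 1.** Recovered $g_1$ for noiseless round Gaussian galaxies.

| Input $g_1$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| $G_1/N$ or $G_1/(N+U)$, $\tau\to0$ | 0.0990 | 0.1923 | 0.2752 | 0.4000 |
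| $G_1/N$, $\tau=1$ | 0.1005 | 0.2041 | 0.3138 | 0.5600 |
| $G_1/(N+U)$, $\tau=1$ | 0.1020 | 0.2173 | 0.3650 | 0.9333 |
| Eq. (6) or triangulation, any $\tau$ | 0.1 | 0.2 | 0.3 | 0.5 |

Eq. (14) also verifies our nondegeneracy conditions for a wide class of populations. Suppose each galaxy is a positive sum of concentric elliptical Gaussians, as in common bulge and disk models. Its power spectrum is then a positive sum of Gaussians. After averaging over orientations, $\langle F\rangle$ is a positive mixture of the above examples.

Since $(1+\tau)^2-\frac89\tau(\tau+3)=(\tau-3)^2/9$, both $\langle N\pm U\rangle$ are positive for $\delta^2<8/9$. For these populations eq. (6) therefore applies at all $|g|<1/\sqrt2$. Applying eq. (14) in the frame of $p$ shows that $\langle G^p\rangle$ is a positive multiple of $d_p(\delta)$, and so is nonzero for all $\delta\ne p$.

## 5. Summary and Discussions

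Accuracy to all orders in shear does not require a return to the images. For averaging, existing Fourier_Quad catalogs already contain what is needed, through eq. (5). For PDF-SYM, one needs quadrupoles in two differently sheared frames. In both approaches the minimum number of fixed moments is four.

The geometry explains why triangulation works. Exact symmetry of a PDF along a chord comes from a reflection. Reflections for chords through one point differ by rotations, and a quadrupole weight spans only two dimensions under rotations. Reflections for the chords $\delta_1=\text{const}$ differ by shears, and Theorem 5 shows that no finite set of weights can follow them. The rotations also account for the treatment of noise, since a single isotropic noise spectrum is invariant under all reflections of a frame.

Our results are analytic, and we have not tested them on simulated images. They do not cover source Poisson noise in Theorem 3, undersampling, PSF errors, flexion or intrinsic alignments. The lower bounds concern fixed weights and, in Theorems 4 and 5, linear combinations of moments. The best placement of the base points and the extension to shear-shear correlations remain open.

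## Appendix A. Three Averages

We prove Theorem 2. A lensed round Gaussian has $F\propto e^{-k^T\mathbf Qk}$, with an arbitrary positive prefactor and

$$\mathbf Q=\begin{pmatrix}\xi_0+\xi_1&\xi_2\\ \xi_2&\xi_0-\xi_1\end{pmatrix},\qquad \delta=\frac{\xi_1+i\xi_2}{\xi_0},\qquad e^{2t}=\xi_0^2-\xi_1^2-\xi_2^2 .$$

The allowed sizes and distortions contain an open box in $(t,\delta)$. Define

$$u(t,\delta)=\int(w_1,w_2,w_3)\,e^{-k^T\mathbf Qk}\,d^2k .$$

Weights are integrable, so $u$ is real-analytic and bounded on $\mathbb R\times D$, and $u\to0$ as $t\to\infty$. Differentiating under the integral gives $(\partial_{\xi_0}^2-\partial_{\xi_1}^2-\partial_{\xi_2}^2)u=0$. In the coordinates $(t,\delta)$ this is

$$u_{tt}+u_t=\Delta u,\tag{A1}$$

where $\Delta$ is the Laplacian of the hyperbolic metric on $D$.

Suppose that some function of the averages returns $\delta$ on the box. Since the flux is arbitrary, values of $u$ in the box with different $\delta$ cannot be positive multiples of one another.

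Fix $t_0$ in the box and put $y(\delta)=u(t_0,\delta)$. Then $y$ vanishes at no more than one point of the box, and $y/|y|$ is injective. By the constant-rank theorem, $y/|y|$ maps some connected open set $\Omega'$ diffeomorphically onto an open part of the sphere. On $\Omega'$ the vectors $y,\partial_1y,\partial_2y$ are independent.

For $\delta\in\Omega'$ and $t$ near $t_0$, the direction of $u(t,\delta)$ is that of some $y(\delta')$, which forces $\delta'=\delta$. By analyticity in $t$, we have $u=\phi(t,\delta)\,y(\delta)$ for all $t$, with $\phi(t_0,\delta)=1$.

At $t_0$, eq. (A1) gives $\Delta y=a(\delta)y$ for a scalar $a$. For general $t$ it then becomes

$$(\phi_{tt}+\phi_t-\Delta\phi-a\phi)\,y=2\nabla\phi\cdot\nabla y .$$

Independence gives $\nabla\phi=0$. At any fixed $\delta\in\Omega'$ we therefore have $\phi_{tt}+\phi_t=a\phi$ with $a$ real. The two exponents of this equation sum to $-1$, so a solution bounded on all of $\mathbb R$ is constant. This contradicts $\phi(t_0)=1$ and $\phi(\infty)=0$. ∎

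## Appendix B. Symmetric PDFs and Reflections

Take $\delta\in D$ and another point $p$ of the closed disk $\bar D$, and let $\ell$ be the chord through them. Choose coordinates in which $q_\delta=|k|^2$ and $q_p$ is diagonal, necessarily with distinct eigenvalues. The reflection $R_\ell=\mathrm{diag}(1,-1)$ preserves exactly the diagonal forms, which are those labeled by the line of $\ell$.

If $A$ preserves $q_\delta$ and multiplies $q_p$ by a constant, then $A$ is orthogonal, the constant is 1 by taking traces, and $A$ is diagonal. Hence:

> **(R)** If $A\neq\pm1$ preserves $q_\delta$, and preserves $q_p$ up to a factor, then $A=\pm R_\ell$.

We call $\ell$ a *mirror* of $w$ if $w\circ R_\ell=-w$. The sign of $R_\ell$ is immaterial because $w$ is even.

**Lemma 1.** *A weight $w$ is symmetric at $\delta$ if and only if $w\circ A=-w$ for some linear map $A$ that preserves $q_\delta$.*

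*Proof.* Replacing $w$ by $w\circ\mathbf M^T$, we may take $\mathbf M=1$, so that $A$ is to be orthogonal. If such an $A$ exists, it preserves the distribution of $F$ and changes the sign of $m_w$.

Conversely, let $\check w(x)=\int w(k)\cos(k\cdot x)\,d^2k$. This function is continuous, vanishes at infinity, and determines $w$. Take point sources of flux $a_i$ at positions $x_i$, acted on by a uniformly random $O\in O(2)$. Their moment is

$$\sum_{i,j}a_ia_j\,\check w\big(O(x_i-x_j)\big).$$

A single source shows that $\check w(0)=0$. Now take $r$ pairs of sources, the $i$th with separation $y_i$ and both fluxes $\sqrt{c_i}$, and move the pairs far from one another. The moment converges uniformly in $O$ to $2\sum_ic_i\check w(Oy_i)$, which therefore has a symmetric distribution for all $c_i>0$.

The averages of its odd powers are polynomials in the $c_i$, so they vanish for all real $c_i$. The bounded random vector $(\check w(Oy_i))_{i\le r}$ thus has the same distribution as its negative. Its support is the image of $O(2)$. Hence some $O_r$ satisfies $\check w(O_ry_i)=-\check w(y_i)$ for all $i\le r$.

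Take the $y_i$ dense in the plane, and let $A$ be a limit point of the $O_r$. Then $\check w\circ A=-\check w$, and so $w\circ A=-w$. ∎

**Lemma 2.** *A nonzero weight has finitely many mirrors. It is symmetric on its mirrors and at no more than one other point.*

*Proof.* Let $\mathbf S=\int kk^Tw^2d^2k$, and define $c\in D$ by $\mathbf Q_c\propto\mathbf S^{-1}$. Any $A$ with $|\det A|=1$ and $w\circ A=-w$ satisfies $A\mathbf SA^T=\mathbf S$, and so preserves $q_c$. Every mirror therefore passes through $c$. By Lemma 1 and (R), $w$ is symmetric on its mirrors, and any other point of symmetry equals $c$.

If there were infinitely many mirrors, products of their reflections would generate a dense group of rotations in the frame of $c$. Then $w$ would be radial in that frame, hence even under these reflections, and hence zero. ∎

## Appendix C. Counting Mirrors That Do Not Cross

A *mirror of $\mathcal V$* is a mirror of any nonzero member of $\mathcal V$.

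**Lemma 3.** *A catalog of $n$ moments has at most $n(n+1)/2$ mirrors of the form $\delta_1=c$. The same bound holds for the mirrors ending at a given boundary point of $D$.*

*Proof.* For $\delta_1=c$, the reflection is $(k_x,k_y)\mapsto(e^{2a}k_y,e^{-2a}k_x)$, where $e^{4a}=(1-c)/(1+c)$. Use the coordinates $t=\frac12\ln|k_x/k_y|$ and $y=k_xk_y$.

For a boundary point, choose coordinates in which its form is $k_y^2$. The reflections are then $(k_x,k_y)\mapsto(2ak_y-k_x,k_y)$. Use $t=k_x/k_y$ and $y=k_y^2/2$.

In both cases even weights become functions in $L^2(dt\,dy)$, and the reflection is $t\mapsto2a-t$. After a Fourier transform in $t$, the mirror condition reads

$$\hat w(\omega,y)=-e^{-2ia\omega}\,\hat w(-\omega,y).\tag{C1}$$

We bound the number of values of $a$ by induction on $n$, the case $n=0$ being trivial. If $w$ had bounded support in $t$, then $a$ would be the midpoint of its two ends. Valuations provide a substitute for these ends.

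Let $\mathcal R$ be the ring of complex measurable functions of $(\omega,y)$, modulo null sets. Fix a nonzero $w_*\in\mathcal V$. Choose a maximal ideal containing the indicator of $\{\hat w_*=0\}$, and let $\mathbb F$ be the quotient field. Then $\hat w_*\neq0$ in $\mathbb F$.

A nonzero finite sum $\sum c_je^{i\lambda_j\omega}$ with real $\lambda_j$ vanishes only on a null set, so it is invertible in $\mathcal R$. These sums therefore embed in $\mathbb F$. Taking the lowest frequency defines a valuation on their field of fractions.

By Chevalley's theorem, a valuation extends to any larger field, with values in a possibly larger ordered abelian group (Engler & Prestel 2005, §3.1). Call the extension $v$. It satisfies $v(fg)=v(f)+v(g)$, $v(f+g)\ge\min\{v(f),v(g)\}$ and $v(0)=\infty$, and it vanishes on nonzero constants.

Put $v_\pm(w)=v(\hat w(\pm\omega,y))$. The weights with $v_+=v_-=\infty$ form a subspace $\mathcal V'$ of dimension $n-r$, with $r\ge1$. If $w\notin\mathcal V'$ satisfies eq. (C1), then both values are finite and

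$$2a=v_-(w)-v_+(w).$$

The functions $v_\pm$ define two filtrations of $\mathcal V/\mathcal V'$. Any two filtrations of a finite-dimensional space have a common adapted basis $e_1,\dots,e_r$. In this basis,

$$v_\pm\Big(\sum c_je_j\Big)=\min_{c_j\ne0}v_\pm(e_j).$$

If the two minima occur at indices $i$ and $j$, they equal the minima over the set $\{i,j\}$. There are $r(r+1)/2$ such sets, allowing $i=j$, and hence at most that many values of $a$.

By induction, $\mathcal V'$ contributes at most $(n-r)(n-r+1)/2$ further values. The sum is at most $n(n+1)/2$. ∎

*Proof of Theorem 5.* By eq. (1), a chord has an equation $c_0(1+|g|^2)+c_1g_1+c_2g_2=0$. It meets the curve $g_1=c\ne0$ at most twice, so Lemma 2 gives the first claim.

Again by Lemma 2, a nonzero weight symmetric along a segment of $\delta_1=c$ has that chord as a mirror. Lemma 3 gives the bound.

To attain it, take $a_j=2^j\epsilon$ for $j=0,\dots,n$, with any $\epsilon>0$, and define

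$$\gamma_j=\exp\left[-\beta^2\left(e^{-2a_j}k_x^2+e^{2a_j}k_y^2\right)\right]=\exp\left[-2\beta^2|y|\cosh2(t-a_j)\right].$$

The differences $\gamma_i-\gamma_j$ span $n$ dimensions. Each is odd about $t=(a_i+a_j)/2$, and these $n(n+1)/2$ midpoints are distinct. ∎

## Appendix D. The Base Points of a Catalog

We first use the tails of the weights to find finitely many candidate base points. We then show that each true base point uses up two dimensions of the catalog.

Let $w_1,\dots,w_r$ span a nonzero catalog $\mathcal V$. For $x\in\mathbb R^2$ define

$$\mu_j(w,x)=\left(\int|k\cdot x|^{2j}w^2\,d^2k\right)^{1/(2j)},\qquad h_w(x)=\limsup_{j\to\infty}\frac{\mu_j(w,x)}{\rho_j},\tag{D1}$$

where $\rho_j$ is the largest $\mu_j(w_i,e)$ over $i$ and the two coordinate vectors $e$. We use four properties.

- **(a)** Each $h_w$ is a finite seminorm, by Minkowski's inequality and (b).
- **(b)** We have $h_{cw}=h_w$ for $c\ne0$, and $h_{w+w'}\le\max(h_w,h_{w'})$. Both hold because constant factors disappear under the $2j$-th root.
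- **(c)** If $|\det A|=1$ and $w\circ A=-w$, then $h_w(A^Tx)=h_w(x)$.
- **(d)** The seminorm $h=\max_ih_{w_i}$ bounds every $h_w$. It is nonzero, since some pair $(i,e)$ attains $\rho_j$ infinitely often.

By (b), if $h(x)>0$ then $\mathcal Z(x)=\{w:h_w(x)<h(x)\}$ is a proper subspace of $\mathcal V$.

**Lemma 4.** *There is a finite set $\mathcal P\subset\bar D$ with the following property. For each nonzero $w\in\mathcal V$ there is $p\in\mathcal P$ such that every $A$ with $|\det A|=1$ and $w\circ A=-w$ preserves $q_p$ up to a factor.*

*Proof.* By induction on the dimension, it suffices to find one point $p$ that works outside finitely many proper subspaces.

Suppose first that $h$ vanishes on a line $\mathbb Rx_0$. Choose $x$ with $h(x)>0$. For $w\notin\mathcal Z(x)$, the kernel of $h_w$ is exactly $\mathbb Rx_0$. By (c), $A^T$ preserves this line. Hence $A$ preserves $(k\cdot x_0)^2$ up to a factor, and this form labels a boundary point $p$.

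Otherwise $h$ is a norm. Choose coordinates for $x$, and dual coordinates for $k$, in which the ellipse of largest area inside $\{h\le1\}$ is the unit disk. John's theorem (John 1948) gives finitely many unit vectors $x_i$ with $h(x_i)=1$, and numbers $c_i>0$, such that $\sum c_ix_ix_i^T$ is the identity.

Let $w$ lie outside all the $\mathcal Z(x_i)$. Then $h_w(y)\le|y|$, with equality at each $x_i$. The supporting linear function of $h_w$ at $x_i$ must be $y\mapsto y\cdot x_i$, so $|y\cdot x_i|\le h_w(y)$. By (c),

$$|y\cdot Ax_i|\le h_w(A^Ty)=h_w(y)\le|y|$$

for all $y$, and therefore $|Ax_i|\le1$. It follows that

$$\mathrm{tr}\,A^TA=\sum c_i|Ax_i|^2\le2=2|\det A|,$$

which forces $A$ to be orthogonal. The form $|k|^2$ in these coordinates labels the required point. ∎

For $p\in D$, let $\mathcal V_p$ be the subspace of weights in $\mathcal V$ that have finitely many angular harmonics in the frame of $p$.

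**Lemma 5.** *If infinitely many mirrors of $\mathcal V$ pass through $p\in D$, then $\dim\mathcal V_p\ge2$.*

*Proof.* In the frame of $p$, write $w=\sum_\nu w_\nu(|k|)e^{i\nu\theta}$. If $w\circ R_\alpha=-w$, then

$$\overline{w_\nu}+\zeta^\nu w_\nu=0\quad\text{for all }\nu,\qquad \zeta=e^{2i\alpha}.\tag{D2}$$

We claim that, for all but finitely many $\zeta$, this forces $w\in\mathcal V_p$. Let $\mathcal W$ be a complement of $\mathcal V_p$ in $\mathcal V$, of dimension $d$. We may assume $d\geq1$. Let $\nu_0$ bound the harmonics present in $\mathcal V_p$.

Integrating $w_\nu$ against a real radial test function gives a complex-valued linear form $\lambda$ on $\mathcal V$. It vanishes on $\mathcal V_p$ when $\nu>\nu_0$. The forms with $\nu$ above any given bound have no common nonzero null vector in $\mathcal W$. Together with their conjugates, they therefore span all complex-valued linear forms on $\mathcal W$.

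We can thus choose forms $\lambda_1,\dots,\lambda_d$ successively, with harmonics $\nu_j>\nu_0+\nu_1+\dots+\nu_{j-1}$, so that some choice of $\lambda_j$ or $\bar\lambda_j$ for each $j$ is linearly independent on $\mathcal W$.

Expand the determinant of the $d$ forms $\bar\lambda_j+\zeta^{\nu_j}\lambda_j$ on $\mathcal W$. Its $2^d$ terms have distinct powers of $\zeta$, and at least one coefficient is nonzero. The determinant therefore has finitely many roots. For any other $\zeta$, eq. (D2) makes the $\mathcal W$ component of $w$ vanish, which proves the claim.

Hence $\mathcal V_p$ has infinitely many mirrors. By Lemma 2, its dimension is at least two. ∎

**Lemma 6.** *The subspaces $\mathcal V_p$ for distinct $p\in D$ are linearly independent.*

*Proof.* Suppose $w_1+\dots+w_r=0$, with $0\ne w_i\in\mathcal V_{p_i}$ and the $p_i$ distinct. Use these weights as the spanning set in eq. (D1).

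In the frame of $p_i$, the restriction of $w_i$ to each circle is a trigonometric polynomial of bounded degree. By equivalence of norms in finite dimensions, any arc of half-width $\epsilon$ carries at least a fixed fraction $\eta_\epsilon>0$ of $\int w_i^2\,d\theta$. For unit vectors $x$ in this frame and $0<\epsilon<\pi/2$, we obtain

$$\eta_\epsilon^{1/(2j)}\cos\epsilon\ \le\ \frac{\mu_j(w_i,x)}{\left(\int|k|^{2j}w_i^2\,d^2k\right)^{1/(2j)}}\ \le\ 1 .$$

Letting $j\to\infty$ and then $\epsilon\to0$ shows that $h_{w_i}$ is isotropic in this frame. In the original coordinates,

$$h_{w_i}(x)^2=c_i\,x^T\mathbf Q_{p_i}^{-1}x,\qquad c_i\ge0,$$

and some $c_i$ is positive by (d).

Two nonproportional quadratic forms agree on at most two lines. There is thus an $x$ at which one $h_{w_i}(x)$ is strictly larger than all the others. Since $w_i$ is minus the sum of the others, this contradicts (b). ∎

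*Proof of Theorem 4.* Let $p_1,\dots,p_s$ be the points of $\mathcal P$ that lie on, or are endpoints of, infinitely many mirrors of $\mathcal V$. By Lemma 3 they lie in $D$. By Lemmas 5 and 6, $2s\le n$. Let $E$ consist of $\mathcal P\cap D$ and the finitely many mirrors through the other points of $\mathcal P$.

Suppose $w\ne0$ is symmetric at $\delta\notin E$. Lemma 1 gives a map $A$ that preserves $q_\delta$ and has $w\circ A=-w$. Since $w$ is even, $A\ne\pm1$. By Lemma 4, $A$ also preserves $q_p$ up to a factor for some $p\in\mathcal P$, and $p\ne\delta$.

By (R), the chord through $\delta$ and $p$ is a mirror of $w$, so $w$ is symmetric along it. Since $\delta\notin E$, the point $p$ is one of the $p_i$.

Finally, a finite-dimensional rotation-invariant catalog has finitely many harmonics about the origin, so $\mathcal V=\mathcal V_0$. By Lemma 6, $\mathcal V_p=0$ for every $p\ne0$. By Lemma 5, no such $p$ is among the $p_i$. ∎
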